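# System Load Versus Number of Node Updates for Spatially-Coupled Sparse CDMA with Predetermined Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeuchi, Tanaka, and Kawabata showed that spatial coupling lets belief propagation (BP) for sparsely-spread code-division multiple access (CDMA) reach the individually-optimal (IO) threshold when the number of iterations is unlimited. This paper asks what load can be reached when each chip, or each user, is updated only $p$ times on average. We assume binary symbols, locally cycle-free spreading in the dense limit, and a schedule that does not depend on the received signal. Within this setting, the converse bounds hold for every coupling geometry and for messages of unlimited size.

For systems with equal user energies and equal chip energies, apart from a vanishing fraction of nodes, we give an area condition that is sufficient for a target signal-to-interference ratio. It is also necessary if almost all users end at that ratio. For the same systems, when the free energy has exactly two global minima at the IO threshold, the best load that attains the bit error rate (BER) of the better minimum lies $(\kappa+o(1))/p$ below the threshold, with an explicit $\kappa$.

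At high signal-to-noise ratio (SNR), with a BER target that vanishes no faster than $\mathrm{SNR}^{-1/2}$, the energies may be unequal. The best load is then asymptotic to $p(1-\mathrm{SNR}^{-1/p})/(2\ln2)$ for an integer number $p$ of updates per chip. For a fixed integer $p\ge2$ of updates per user, it is asymptotic to $\ln\mathrm{SNR}$ divided by twice the $p$-fold logarithm of the SNR. A one-dimensional ring with Gaussian-approximation BP attains all these limits.

**Index Terms.** CDMA, sparse spreading, spatial coupling, belief propagation, serial schedules, density evolution, complexity lower bounds.

## I. Introduction

Multiuser detection for CDMA has two well-known thresholds in the load $\beta$, the number of symbols per chip. BP detection [2]–[4] removes most of the interference up to a load $\beta_{\rm BP}$. Symbol-wise optimal detection does so up to a larger load $\beta_{\rm IO}$, at which the two minima of Tanaka's free energy [5] have equal height.

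Takeuchi, Tanaka, and Kawabata [1] closed this gap by applying spatial coupling [6] to sparse spreading. Schlegel and Truhachev [7] independently treated the high-SNR limit. Threshold saturation was later established for general scalar recursions [8], [9], and Tanaka's formula was proved [10], [11].

These results put no limit on the work of the receiver. In [1] the number of iterations tends to infinity, and the simulations of the coupled system use 1000 iterations. Much of this work is wasted, because only the nodes near the moving front make progress.

The work can be reduced by windowed decoding [12], by skipping updates [13], [14], or by changing the coupling graph [15]. Bounds on the speed of the front, or sufficient iteration counts, are known for particular coupled constructions [9], [16]–[18]. For uncoupled codes on the erasure channel, Sason and Wiechman [19] proved that the number of parallel iterations grows at least inversely with the gap to capacity. We know of no earlier result that identifies the best threshold for a given amount of work when both the coupling and the schedule are free.

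This paper studies that problem for the two standard kinds of serial schedule [20]. A *chip-wise* schedule processes one chip at a time, like a layered decoder. A *user-wise* schedule processes one user at a time, like a multistage successive canceller. In both cases, $p$ updates per node cost as much as $p$ parallel iterations, however long the coupled chain is. Under the assumptions listed in the abstract and made precise in Section III, we obtain three results.

1. Achievability with $p$ updates is governed by linear inequalities on the distribution of the levels at which a node is updated (Theorem 1). They are sufficient on the ring of [1]. They are necessary for any coupling with equal energies and a flat final profile.
2. The distance from $\beta_{\rm IO}$ is $(\kappa+o(1))/p$, and no coupling with equal energies improves the constant (Theorem 2).
3. The two kinds of schedule behave very differently at high SNR. One update of a chip yields at most half a nat, and this is attained (Theorem 3). In contrast, two updates per user already support an unbounded load (Theorem 4).

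The converse rests on a simple inequality for arbitrary coupled systems (Lemma 3). The construction updates a node only when its input crosses one of a few prescribed levels. This replaces a transfer function by a staircase lying under it, and threshold saturation for the staircase meets the converse.

Several ingredients are borrowed. The optimality of BP on a tree and its Gaussian limit come from [3], [4], and a similar argument bounds first-order methods in [21]. Lemma 4 is a version of the area argument of [8], [9]. That a process in $p$ steps dissipates at least a squared length divided by $2p$, to leading order, is known in thermodynamics [22]. One-pass Bayesian estimation without coupling was analyzed in [23]. Geometrically spaced levels are familiar from power control for successive cancellation [24].

Sections II and III define the systems and receivers, and Section IV presents the main results. Section V treats general coupled recursions and needs only the definition of a ladder from Section IV. Section VI gives numerical examples, and Section VII concludes.

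### A. Notation

Logarithms are natural, $x_+=\max(x,0)$, and $\ln^{(i)}$ is the $i$-fold logarithm. The Gaussian tail function is $Q$, the binary entropy function is $H_2$, and $g$ is a standard Gaussian variable. The set of neighbors of a node $n$ is $\partial n$.

For a uniform $\pm1$ symbol in Gaussian noise at SNR $s$, let $C(s)$ be the mutual information and $\xi(s)$ the minimum mean-squared error (MMSE). It is known [25], [26] that $C'=\xi/2$, and that $\xi$ is continuously differentiable with $-1\le\xi'<0$. A change of measure gives $\xi(s)=e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt s\,g)$. Hence

$$\xi(s+u)\le e^{-u/2}\xi(s)\quad(s,u\ge0),\qquad \xi(s)\ge c\,s^{-1/2}e^{-s/2}\quad(s\ge1),\tag{1}$$

for an absolute constant $c>0$.

## II. System Model

### A. Sparse Spreading

We regard a whole frame as one system, so that a "user" is one data symbol. The receiver observes

$$\boldsymbol y=\boldsymbol S\boldsymbol b+\boldsymbol w,\qquad \boldsymbol w\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I_N),$$

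where $\boldsymbol b$ is uniform on $\{\pm1\}^K$ and $\boldsymbol S\in\mathbb R^{N\times K}$ is known. The factor graph joins chip $n$ to user $k$ when $S_{nk}\ne0$. Put

$$a_{nk}=S_{nk}^2,\qquad P_k=\sum_na_{nk},\qquad e_n=\sum_ka_{nk}.$$

We call $P_k$ and $e_n$ the user and chip energies. The converse bounds assume no band structure in $\boldsymbol S$.

### B. Spatially-Coupled Rings

Our constructions use the following ensemble.

**Example 1 (Ring).** Each position $l\in\mathbb Z_L$ has $K_0$ users and $K_0/\beta_l$ chips. Here $\beta_l=\beta_{\rm init}$ for $0\le l<2W$, and $\beta_l=\beta'$ otherwise. A chip at position $l$ has $r$ edges with gains $\pm\sqrt{\beta_l/r}$, divided evenly among the user positions $l-W,\dots,l$.

The users or chips of a position may be split into finitely many groups. Each node then divides its edges into that position in proportion to the group sizes. Degrees are equal within a group up to rounding, and the graph is otherwise uniformly random.

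As $K_0\to\infty$, the fraction of nodes whose ball of a fixed radius contains a cycle tends to zero in probability [27]. As $r\to\infty$ afterwards, $P_k\to1$ and $e_n\to\beta_l$. This is the ensemble of [1, Example 3], except for the groups and an initialization phase twice as long.

## III. Iterative Receivers

### A. Schedules

A *chip-wise schedule* is a sequence $R_1,\dots,R_T$ of sets of chips, and its *cost* is $N^{-1}\sum_t|R_t|$. A *user-wise schedule* is a sequence of sets of users, and its cost is $K^{-1}\sum_t|R_t|$. The schedule may depend on $\boldsymbol S$ but not on $\boldsymbol y$. An edge is *open* in round $t$ if it has an endpoint in $R_t$. Running $i$ parallel iterations is a schedule of either kind with cost $i$.

Initially chip $n$ knows $y_n$. An updated node first reads everything its neighbors know, and then tells them everything it knows. The set of chips whose values can have reached user $k$ therefore satisfies $\Gamma_k(0)=\emptyset$ and

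$$\Gamma_k(t)=\Gamma_k(t-1)\cup\bigcup_{n:\,(n,k)\text{ open in round }t}\Big(\{n\}\cup\bigcup_{j\in\partial n}\Gamma_j(t-1)\Big).\tag{2}$$

A *receiver* for the schedule decides $b_k$ by any function of $\boldsymbol S$ and $(y_n)_{n\in\Gamma_k(T)}$.

### B. Gaussian Approximation

The constructions use only BP with Gaussian approximation (GA) [1], [2]. All messages start at zero. When $(n,k)$ is open in round $t$, set

$$q_{n\to k}=S_{nk}\,\zeta_n(t)\Big(y_n-\sum_{j\ne k}S_{nj}m_{j\to n}\Big),\qquad m_{j\to n}=\tanh\sum_{n'\ne n}q_{n'\to j},$$

where the right-hand sides use the messages of round $t-1$. The weights $\zeta_n(t)$ are computed in advance, as described in Section IV-A. The decision is the sign of $\sum_nq_{n\to k}$. If running sums are stored, an update takes time proportional to the degree of the updated node.

### C. Thresholds

**Definition 1.** A sequence of matrices, schedules, and receivers is an *admissible family with load $\beta>0$* if the following hold.

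- $K/N\to\beta$ and $K^{-1}\sum_kP_k\to1$.
- All energies are bounded by a constant $B$, and $\max a_{nk}\to0$.
- All but $o(K)$ users are *regular*, meaning that the ball of radius $2T$ around the user has no cycle.

The family is *balanced* if also $K^{-1}\sum_k|P_k-1|\to0$ and $N^{-1}\sum_n|e_n-\beta|\to0$. The cost and the BER of a family are the upper limits of the cost and of the BER averaged over users.

The number of rounds $T$ may grow along the family. Balanced families include couplings with any window, in any dimension, or on any graph, provided the seeds are a vanishing fraction of the system.

**Definition 2.** Let $\beta_{\rm c}(p,\varepsilon)$ be the supremum of the loads of balanced chip-wise families with cost at most $p$ and BER at most $\varepsilon$. Define $\beta_{\rm u}(p,\varepsilon)$ in the same way for user-wise families. The corresponding suprema over all admissible families are $\bar\beta_{\rm c}$ and $\bar\beta_{\rm u}$.

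## IV. Main Results

### A. Density Evolution Analysis

Let $x_k(t)$ be the MMSE of $b_k$ given the chips in $\Gamma_k(t)$. Let $\tau_{nk}(t)$ be the last round up to $t$ in which $(n,k)$ was open, or zero if there is none. Put $\zeta_n(0)=0$ and

$$\zeta_n(t)=\frac1{\sigma^2+\sum_ja_{nj}x_j(t-1)}\quad(t\ge1),\qquad s_k(t)=\sum_na_{nk}\,\zeta_n(\tau_{nk}(t)).\tag{3}$$

Both quantities are nondecreasing in $t$. We call $s_k(t)$ the signal-to-interference ratio (SIR) of user $k$. Replacing $x_j(t-1)$ by $\xi(s_j(t-1))$ in (3) gives the *closed* density-evolution (DE) equations.

**Proposition 1.** *In an admissible family, the following hold uniformly over regular users $k$.*

*(a) We have $x_k(t)=\xi(s_k(t))+o(1)$ uniformly in $t\le T$. The smallest possible BER of user $k$ is $Q(\sqrt{s_k(T)})+o(1)$.*

*(b) Suppose that $T$ is bounded. The GA receiver with weights from the closed DE equations has BER $Q(\sqrt{s_k(T)})+o(1)$, where $s_k(T)$ is taken from those equations.*

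*Proof.* See Appendix A. ∎

We write $\nu_k=\max_t|x_k(t)-\xi(s_k(t))|$. By part (a), $\sum_k\nu_k=o(K)$.

### B. Area Condition

We call the scheduled nodes *active* and the others *passive*. Each active node has a state in an interval $[0,\bar z]$. A passive node whose neighbors have mean state $h$ outputs $\psi_\beta(h)$. An active node needs mean input $\lambda(z)$ to move to state $z$. The two cases are as follows.

| | chip-wise | user-wise |
|---|---|---|
| state $z(s)$ corresponding to SIR $s$ | $s$ | $1-\xi(s)$ |
| $\lambda(z)$ | $\sigma^2-1/z$ | $\xi^{-1}(1-z)$ |
| $\psi_\beta(h)$ | $-\beta\xi(h)$ | $1/(\sigma^2+\beta(1-h))$ |

In both cases $\bar z=z(\sigma^{-2})$.

A *ladder* is a finite sequence $Z=(z_1,\dots,z_m)$ with $0=z_0\le z_1\le\dots\le z_m\le\bar z$. Its length is $|Z|=m\ge0$, and its top is $Z^+=z_m$. It records the states of a node after its successive updates. For real $u$, define

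$$D(Z,u)=\sum_{j=1}^m(z_j-z_{j-1})(\lambda(z_j)-u)_+,\qquad A_\beta(z,u)=\int_0^z(\psi_\beta(h)-u)_+\,dh.\tag{4}$$

**Definition 3.** Let $0<s<\sigma^{-2}$. The triple $(\beta,s,p)$ satisfies the *area condition* if there is a random ladder $Z$ with $\mathbb E|Z|\le p$ and $\mathbb EZ^+=z(s)$ such that

$$\mathbb ED(Z,u)\le A_\beta(z(s),u)\qquad\text{for all }u.\tag{5}$$

In the user-wise case we also require $Z^+=z(s)$ almost surely.

**Theorem 1.** *Fix $\sigma$ and either kind of schedule.*

*(a) If $(\beta,s,p)$ satisfies the area condition, there is a balanced family with load $\beta$, cost at most $p$, and BER at most $Q(\sqrt s)$. It consists of rings with GA receivers.*

*(b) If a balanced family with load $\beta$ and cost at most $p$ satisfies $K^{-1}\sum_k|s_k(T)-s|\to0$, where $0<s<\sigma^{-2}$, then $(\beta,s,p)$ satisfies the area condition.*

*Proof.* Part (a) is proved in Appendix B. Part (b) is the case of Lemma 2 below in which $\mathsf s$ is constant. ∎

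Thus, for every finite $p$, a ring matches any balanced system whose users end with equal SIR. For a deterministic ladder, finitely many inequalities imply (5).

**Lemma 1.** *A ladder satisfies $D(Z,u)\le A_\beta(Z^+,u)$ for all $u$ if*

$$\sum_{j>i}(z_j-z_{j-1})\lambda(z_j)\le\int_{z_i}^{Z^+}\psi_\beta(h)\,dh\qquad(0\le i<|Z|).\tag{6}$$

*Proof.* Given $u$, choose $i$ so that $\lambda(z_j)>u$ exactly when $j>i$. Then $D(Z,u)\le\int_{z_i}^{Z^+}(\psi_\beta-u)\le A_\beta(Z^+,u)$. ∎

The next lemma makes no assumption on the final SIRs.

**Lemma 2.** *Consider a balanced family with load $\beta$ and cost at most $p$. Along a subsequence, the empirical law of $s_k(T)$ converges to the law of a random variable $\mathsf s\in[0,\sigma^{-2}]$. There is a random ladder $Z$ with $\mathbb E|Z|\le p$ for which the following hold for all $u$.*

- *Chip-wise: $\mathbb EZ^+=\mathbb E\,\mathsf s$, and $\mathbb ED(Z,u)\le\mathbb EA_\beta(\mathsf s,u)\le\mathbb EA_\beta(Z^+,u)$.*
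- *User-wise: $Z^+$ has the law of $z(\mathsf s)$, and $\mathbb ED(Z,u)\le\mathbb EA_\beta(Z^+,u)$.*

*Proof.* See Appendix B. ∎

### C. Threshold Analysis

Tanaka's free energy is

$$F(s)=\beta C(s)+\tfrac12\big[\sigma^2s-\ln(\sigma^2s)-1\big].$$

Its stationary points solve $1/s=\sigma^2+\beta\xi(s)$. As in [1], $\beta_{\rm IO}$ is the load at which $F$ has two global minima.

**Theorem 2.** *Fix $\sigma$. Suppose that at $\beta=\beta_{\rm IO}$ the function $F$ has exactly two global minimizers $s_{\rm l}<s_{\rm r}$. Put $\varepsilon=Q(\sqrt{s_{\rm r}})$ and $\Delta=C(s_{\rm r})-C(s_{\rm l})$. Then, as $p\to\infty$,*

$$\beta_{\rm c}(p,\varepsilon)=\beta_{\rm IO}-\frac{\kappa_{\rm c}+o(1)}p,\qquad \beta_{\rm u}(p,\varepsilon)=\beta_{\rm IO}-\frac{\kappa_{\rm u}+o(1)}p,$$

*where*

$$\kappa_{\rm c}=\frac1{4\Delta}\Big(\ln\frac{s_{\rm r}}{s_{\rm l}}\Big)^2,\qquad \kappa_{\rm u}=\frac{\beta_{\rm IO}}{4\Delta}\Big(\int_{s_{\rm l}}^{s_{\rm r}}\sqrt{-\xi'(s)}\,ds\Big)^2.$$

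*Proof.* We apply Theorem 5 of Section V with $\beta_0=\beta_{\rm IO}$. We first identify its potential $V$, for which $V'=\lambda-\psi_{\beta_0}$, and its constants $\ell$ and $\mu$.

In the chip-wise case, $V=2F$ up to a constant. Also $\ell=\ln(s_{\rm r}/s_{\rm l})$ and $\mu=2\Delta$.

In the user-wise case, up to a constant,

$$\beta_0V(z(s))=2\beta_0C(s)-\beta_0s\xi(s)+\ln(\sigma^2+\beta_0\xi(s)).$$

This function has the same stationary points as $F$, and at those points it equals $2F$ plus a constant. Since $V'(0)<0<V'(\bar z)$, the global minimizers of $V$ are $z(s_{\rm l})$ and $z(s_{\rm r})$. Here $\ell=\int_{s_{\rm l}}^{s_{\rm r}}\sqrt{-\xi'}$. Stationarity and $F(s_{\rm l})=F(s_{\rm r})$ give

$$\mu=-\frac{\partial}{\partial\beta}\Big[\frac1\beta\ln\frac{\sigma^2+\beta\xi(s_{\rm l})}{\sigma^2+\beta\xi(s_{\rm r})}\Big]_{\beta=\beta_0}=\frac{\ln(s_{\rm r}/s_{\rm l})-\sigma^2(s_{\rm r}-s_{\rm l})}{\beta_0^2}=\frac{2\Delta}{\beta_0}.$$

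In both cases $\ell^2/(2\mu)$ is the stated constant.

Achievability follows from Theorems 5(b) and 1(a) with $s=s_{\rm r}$.

For the converse, take a balanced family with BER at most $\varepsilon$ and apply Lemma 2. Proposition 1(a) gives $\mathbb EQ(\sqrt{\mathsf s})\le Q(\sqrt{s_{\rm r}})$. The function $Q(\sqrt{\cdot})$ is convex and decreasing, so $\mathbb E\,\mathsf s\ge s_{\rm r}$. Theorem 5(a) now applies, with $\chi(z)=z$ in the chip-wise case and $\chi=\lambda$ in the user-wise case. ∎

### D. High-SNR Analysis

Put $\Lambda=\ln(1/\sigma^2)$, and define $f_p(x)=p(1-e^{-x/p})$ with $f_0=0$. The function $f_p(x)$ is nondecreasing in each argument. It is also jointly concave, being the perspective of $1-e^{-x}$.

**Theorem 3.** *(a) Every admissible chip-wise family with load $\beta$, cost at most $p$, and BER at most $\varepsilon\le1/2$ satisfies*

$$\beta\,[\ln2-H_2(\varepsilon)]\le\frac p2\Big[1-\Big(1+\frac\beta{\sigma^2}\Big)^{-1/p}\Big].\tag{7}$$

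*(b) Let $\sigma\to0$ and $\varepsilon\to0$ with $\varepsilon\ge\sigma$. Uniformly over integers $p\ge1$, both $\beta_{\rm c}(p,\varepsilon)$ and $\bar\beta_{\rm c}(p,\varepsilon)$ equal*

$$(1+o(1))\,\frac{p\,(1-\sigma^{2/p})}{2\ln2}.$$

The right-hand side of (7) is less than $p/2$. As $p\to\infty$ it increases to the sum capacity $\frac12\ln(1+\beta/\sigma^2)$.

*Proof.* (a) Since $2C'=\xi$ is decreasing,

$$2C(s_k(t))-2C(s_k(t-1))\le(x_k(t-1)+\nu_k)\,(s_k(t)-s_k(t-1)).$$

Sum over $k$ and $t$. The terms with $\nu_k$ contribute $o(K)$. Group the other terms by chips. By (3), a chip whose $m\ge1$ updates have $\zeta_n$-values $z_1,\dots,z_m$ contributes

$$\sum_{j=1}^m(z_j-z_{j-1})\Big(\frac1{z_j}-\sigma^2\Big)=m-\sum_{j=2}^m\frac{z_{j-1}}{z_j}-\sigma^2z_m.\tag{8}$$

The $m$ subtracted terms have product $\sigma^2z_1\ge(1+e_n/\sigma^2)^{-1}$. By the inequality of arithmetic and geometric means, (8) is at most $f_m(\ln(1+e_n/\sigma^2))$. This bound is jointly concave in $(m,e_n)$, so

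$$\frac2N\sum_kC(s_k(T))\le f_p\big(\ln(1+\beta/\sigma^2)\big)+o(1).$$

Data processing gives $C(s)\ge\ln2-H_2(Q(\sqrt s))$. Proposition 1(a) and the concavity of $H_2$ then yield (7).

(b) Inequality (7) implies $\beta=O(\Lambda)$, so $\ln(1+\beta/\sigma^2)\le(1+o(1))\Lambda$. Concavity gives $f_p(cx)\le cf_p(x)$ for $c\ge1$. This proves the upper bound uniformly in $p$.

For the lower bound, first suppose that $p\le\Lambda^2$. Take

$$\theta=(\sigma^2\Lambda)^{1/p},\qquad z_j=\sigma^{-2}\theta^{\,p+1-j}\quad(1\le j\le p),\qquad \beta=\frac{p(1-\theta)}{2\ln2}.$$

Then $z_1=\Lambda$. Condition (6) asks that the terms with $j>i$ on the left of (8) add up to at least $\beta\int_{z_i}^{z_p}\xi$.

For $i=0$ they add up to $p(1-\theta)=\beta\int_0^\infty\xi$. For $1\le i<p$ the last term alone equals $(1-\theta)^2$, while (1) gives

$$\beta\int_\Lambda^\infty\xi\le2\beta\sigma=\frac{p\,\sigma(1-\theta)}{\ln2}.$$

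This is smaller for small $\sigma$, because $1-\theta\ge1/(2\Lambda)$ and $p\sigma\le\Lambda^2e^{-\Lambda/2}$.

By Lemma 1 and Theorem 1(a), the load $\beta$ is achievable with BER at most $Q(\sqrt\Lambda)\le\sigma$. Moreover,

$$p(1-\theta)=f_p(\Lambda-\ln\Lambda)\ge(1-o(1))f_p(\Lambda).$$

If $p>\Lambda^2$, use only $\lfloor\Lambda^2\rfloor$ updates. This suffices because $f_{\lfloor\Lambda^2\rfloor}(\Lambda)\ge\Lambda-1$ and $f_p(\Lambda)\le\Lambda$. ∎

**Theorem 4.** *Fix an integer $p\ge2$. Let $\sigma\to0$ and $\varepsilon\to0$ with $\varepsilon\ge\sigma$. Then both $\beta_{\rm u}(p,\varepsilon)$ and $\bar\beta_{\rm u}(p,\varepsilon)$ equal*

$$(1+o(1))\,\frac{\ln(1/\sigma^2)}{2\ln^{(p)}(1/\sigma^2)}.$$

*Proof.* See Appendix C. ∎

## V. General Study of Coupled Recursions with Few Updates

In this section $\lambda$ is any continuously differentiable function on $(0,\bar z]$ with $\lambda'>0$. We let $\lambda(0)\ge-\infty$ be its limit at zero. The function $\psi_\beta(h)$ is continuously differentiable in $(\beta,h)\in(0,\infty)\times[0,\bar z]$, with $\partial_h\psi>0$ and $\partial_\beta\psi<0$. The functions $D$ and $A_\beta$ are given by (4).

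### A. Arbitrary Coupling

A *coupling* is a pair $(I,J)$ of random indices with finite ranges, where $I$ is passive and $J$ is active. Active node $j$ has a nondecreasing state $z_j(t)\in[0,\bar z]$ with $z_j(0)=0$. The state changes only when the node is updated, and the states after its updates form a ladder $Z_j$.

Put $h_i(t)=\mathbb E[z_J(t)\mid I=i]$. We assume that, for some $\alpha_j\ge0$,

$$\lambda(z_j(t))\le\mathbb E[\psi_\beta(h_I(t-1))\mid J=j]+\alpha_j\qquad\text{whenever }z_j(t)>z_j(t-1).\tag{9}$$

**Lemma 3.** *For every coupling, every order of updates, and every $u$,*

$$\mathbb ED(Z_J,u)-\bar z\,\mathbb E\alpha_J\le\mathbb EA_\beta(h_I(T),u)\le\mathbb EA_\beta(Z_J^+,u).$$

*Proof.* At each jump, (9) and Jensen's inequality give

$$(\lambda(z_j(t))-u)_+\le\mathbb E\big[(\psi_\beta(h_I(t-1))-u)_+\mid J=j\big]+\alpha_j.$$

Multiply by $z_j(t)-z_j(t-1)$ and average over $J$. After conditioning on $I$ instead of $J$, the main term on the right becomes

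$$\mathbb E\big[(h_I(t)-h_I(t-1))\,(\psi_\beta(h_I(t-1))-u)_+\big].$$

Since $\psi_\beta$ is increasing, this is at most $\mathbb E[A_\beta(h_I(t),u)-A_\beta(h_I(t-1),u)]$. Summing over $t$ proves the first inequality. The second holds because $A_\beta(\cdot,u)$ is convex. ∎

### B. One-Dimensional Coupling

Let $M=W+1$ and $\psi=\psi_\beta$. For a profile $(z_l)_{l\in\mathbb Z}$, put

$$h_l=\frac1M\sum_{w=0}^Wz_{l+w},\qquad u_l=\frac1M\sum_{w=0}^W\psi(h_{l-w}).\tag{10}$$

**Lemma 4.** *Let $z^*\le\bar z$, and let $\Phi:\mathbb R\to[0,z^*]$ be nondecreasing. Suppose that $z_l=z^*$ for $l\le0$, and that $\Phi(u_l)\le z_l\le z^*$ for all $l$. Then there is $z_\flat\in[0,\inf_lz_l]$ such that $u_\flat=\psi(z_\flat)$ satisfies*

$$A_\beta(z^*,u_\flat)\le\int_{u_\flat}^\infty(z^*-\Phi(u))\,du+\frac{c_\psi}M,\qquad c_\psi=\bar z\,(\psi(\bar z)-\psi(0)).$$

*Proof.* Consider the map on $[0,z^*]^{\mathbb Z}$ that sets coordinate $l$ to $z^*$ for $l\le0$ and to $\Phi(u_l)$ for $l\ge1$. It is monotone. By the Knaster–Tarski theorem, it has a least fixed point, which lies below every profile that the map does not increase.

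The given profile is such a profile, so we may replace it by the least fixed point. The right shift of the least fixed point is another such profile. Hence $z_l\le z_{l-1}$ for all $l$. Let $z_\flat=\lim_{l\to\infty}z_l$.

For each $w$, telescoping gives

$$\sum_l\Big[\psi(h_l)(z_{l+w-1}-z_{l+w})+z_{l+w-1}\big(\psi(h_{l-1})-\psi(h_l)\big)\Big]=z^*\psi(z^*)-z_\flat u_\flat.$$

Both series converge absolutely. Averaging over $w$ gives

$$\sum_l\psi(h_l)(h_{l-1}-h_l)+\sum_lz_{l-1}(u_{l-1}-u_l)=z^*\psi(z^*)-z_\flat u_\flat.$$

Since $0\le h_{l-1}-h_l\le\bar z/M$, the first sum is at least $\int_{z_\flat}^{z^*}\psi-c_\psi/M$. Since $z_{l-1}\ge\Phi(u_{l-1})$, the second is at least $\int_{u_\flat}^{\psi(z^*)}\Phi$. Rearranging, we obtain

$$\int_{z_\flat}^{z^*}(\psi-u_\flat)\le\int_{u_\flat}^{\psi(z^*)}(z^*-\Phi)+\frac{c_\psi}M.$$

The left-hand side is $A_\beta(z^*,u_\flat)$. ∎

### C. Cost of Approaching the Potential Threshold

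Fix $\beta_0$ with $\lambda(0)<\psi_{\beta_0}(0)$, and let $V$ be a primitive of $\lambda-\psi_{\beta_0}$ on $(0,\bar z]$. Suppose that $V$ has exactly two global minimizers $z_{\rm l}<z_{\rm r}<\bar z$. Define

$$\ell=\int_{z_{\rm l}}^{z_{\rm r}}\sqrt{\lambda'(z)}\,dz,\qquad \mu=\int_{z_{\rm l}}^{z_{\rm r}}d(z)\,dz,\qquad d(z)=-\partial_\beta\psi_\beta(z)\big|_{\beta=\beta_0}.$$

**Theorem 5.** *(a) Let $\chi$ be continuous and strictly increasing on $[0,\bar z]$. Suppose that, along a sequence $p\to\infty$, loads $\beta$ and random ladders $Z$ satisfy*

$$\mathbb E|Z|\le p,\qquad\mathbb E\chi(Z^+)\ge\chi(z_{\rm r}),\qquad\mathbb ED(Z,u)\le\mathbb EA_\beta(Z^+,u)\ \text{ for all }u.$$

*Then $\liminf p(\beta_0-\beta)\ge\ell^2/(2\mu)$.*

*(b) As $\delta\downarrow0$, there are deterministic ladders with top $z_{\rm r}$ and length at most $(\ell^2/(2\mu)+o(1))/\delta$ that satisfy (6) at $\beta=\beta_0-\delta$.*

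*Proof.* Define the *loss* of a step from $a$ to $b$ by

$$\rho(a,b)=\int_a^b(\lambda(b)-\lambda(z))\,dz=\int_a^b(z-a)\lambda'(z)\,dz,$$

and its *arc length* by $\int_a^b\sqrt{\lambda'}$. Uniformly on compact subsets of $(0,\bar z]$,

$$\rho(a,b)=\Big(\frac12+o(1)\Big)\Big(\int_a^b\sqrt{\lambda'}\Big)^2\qquad\text{as }b-a\to0.\tag{11}$$

(a) Put $\delta=(\beta_0-\beta)_+$. The hypotheses remain true at the load $\beta_0-\delta$, because $A_\beta$ is nonincreasing in $\beta$. It suffices to show $\liminf p\delta\ge\ell^2/(2\mu)$, and for this we may assume $\delta\to0$.

Take $u=\lambda(z_{\rm l})=\psi_{\beta_0}(z_{\rm l})$. Put $Y=\max(Z^+,z_{\rm l})$ and

$$X=D(Z,u)-\int_0^{Z^+}(\lambda-u)_+\ \ge0.$$

The set of $h<z_{\rm l}$ with $\psi_{\beta_0-\delta}(h)>u$ has length $O(\delta)$. Therefore the last hypothesis gives

$$\mathbb E[V(Y)-V(z_{\rm l})]+\mathbb EX\le\delta\Big(\mathbb E\int_{z_{\rm l}}^Yd(z)\,dz+o(1)\Big).$$

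Both terms on the left are nonnegative. Hence every limit law of $Z^+$ is supported on $[0,z_{\rm l}]\cup\{z_{\rm r}\}$. The hypothesis on $\chi$ then forces $Z^+\to z_{\rm r}$ in probability, and so

$$\mathbb EX\le\delta(\mu+o(1)).\tag{12}$$

Intersect the steps of $Z$ with $[z_{\rm l},z_{\rm r}]$. This gives at most $|Z|$ intervals. Their losses add up to at most $X$, and their expected total arc length tends to $\ell$.

Fix $\gamma>0$. An interval longer than $\gamma$ has loss bounded away from zero. By (12), the expected number of such intervals tends to zero. Apply (11) and the Cauchy–Schwarz inequality to the remaining intervals to obtain

$$\mathbb EX\ge(1-o_\gamma(1))\,\frac{(\ell-o(1))^2}{2p},$$

where $o_\gamma(1)\to0$ as $\gamma\to0$. Together with (12), this proves (a).

(b) Put $\beta=\beta_0-\delta$. Then $\psi_\beta-\psi_{\beta_0}=\delta(d+o(1))\ge c_1\delta$ uniformly, for a constant $c_1>0$.

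Fix $z_1\in(0,z_{\rm l})$ with $\lambda(z_1)\le\psi_{\beta_0}(0)$. With this first level, (6) for $i=0$ follows from (6) for $i=1$. For $i\ge1$, condition (6) reads

$$\sum_{j>i}\rho(z_{j-1},z_j)\le V(z_i)-V(z_{\rm r})+\int_{z_i}^{z_{\rm r}}(\psi_\beta-\psi_{\beta_0}).\tag{13}$$

Fix a small $\gamma>0$, and place the remaining levels in three zones.

1. Divide $[z_1,z_{\rm l}-\gamma]$ into $\lceil\delta^{-1/2}\rceil$ equal steps. Their total loss is $O(\sqrt\delta)$.
2. Let $\ell_\gamma$ be the arc length of $[z_{\rm l}-\gamma,z_{\rm r}-\gamma]$, and let $\mu_\gamma=\int_{z_{\rm l}+\gamma}^{z_{\rm r}-\gamma}d(z)\,dz$. Divide this zone into $\lceil(1+\gamma)\ell_\gamma^2/(2\mu_\gamma\delta)\rceil$ steps of equal arc length. By (11), for small $\delta$ their total loss is at most $\int_{z_{\rm l}+\gamma}^{z_{\rm r}-\gamma}(\psi_\beta-\psi_{\beta_0})$.
3. Divide $[z_{\rm r}-\gamma,z_{\rm r}]$ into $O(\gamma/\delta)$ steps, over each of which $\lambda$ varies by at most $c_1\delta$. The loss of each step is then at most the integral of $\psi_\beta-\psi_{\beta_0}$ over it.

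Since $V(z_i)\ge V(z_{\rm r})$, items 2 and 3 give (13) whenever $z_i\ge z_{\rm r}-\gamma$ or $|z_i-z_{\rm l}|\le\gamma$. At all other levels, $V(z_i)-V(z_{\rm r})$ is bounded below by a positive constant depending on $\gamma$, whereas the total loss tends to zero. So (13) holds for every $i\ge1$ when $\delta$ is small.

The length of the ladder is $(\ell^2/(2\mu)+O(\gamma)+o(1))/\delta$. Letting $\gamma\to0$ slowly completes the proof. ∎

**Remark 1.** In the notation of [1, Section V], $\lambda=\varphi^{-1}$. That paper simplifies its differential equation by passing to a normal coordinate with derivative $\sqrt{\varphi'/3}$. The length $\ell$ is $\sqrt3$ times the distance between the two stable solutions in this coordinate. Theorem 5 thus gives the coordinate an operational meaning: an asymptotically optimal schedule spaces almost all of its updates equally in it.

## VI. Numerical Examples

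The values in this section are approximate and are not used in any proof.

At 10 dB, [1] reports $\beta_{\rm BP}\approx1.73$ and $\beta_{\rm IO}\approx1.98$. At the latter load, $s_{\rm l}\approx1.02$, $s_{\rm r}\approx9.37$, and $\Delta\approx0.348$. Hence $\kappa_{\rm c}\approx3.5$. Coming within a small $\delta$ of the IO threshold therefore takes about $3.5/\delta$ updates per chip with the best balanced coupling.

In the noiseless limit, the uncoupled equal-power system has BP threshold $1/\max_ss\xi(s)\approx2.085$, even with unlimited iterations. By Theorem 3, a ring with three updates per chip reaches $3/(2\ln2)\approx2.164$. Each further update adds about $0.721$.

## VII. Conclusions

For predetermined chip-wise and user-wise schedules in the dense limit, we have determined the leading-order cost of approaching the IO threshold with equal energies. We have also determined the leading-order load for a given cost at high SNR. In these regimes the ring of [1] is an optimal geometry, and the available saving in work comes from the schedule.

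The results have three limitations. The necessity part of Theorem 1 assumes equal final SIRs, although Theorems 2–4 do not. The constructions bound the total work but not the number of rounds or the delay. Finally, the converse bounds do not cover schedules that depend on the received signal, mix the two kinds of update, or update single edges.

## Appendix A: Proof of Proposition 1

### A. Structure of the Observations

Let $k$ be regular, and root its ball at $k$. By (2), a chip $n_1$ lies in $\Gamma_k(t)$ exactly when there is a walk $n_1,k_1,\dots,n_m,k_m=k$ whose edges $(n_i,k_i)$ are open in rounds $t_1<\dots<t_m\le t$. In a tree, such a walk crosses the edges of the direct path in order. So the direct path has the same property.

Consequently, $\Gamma_k(t)$ splits into disjoint branches, one for each $n\in\partial k$ with $\tau=\tau_{nk}(t)\ge1$. The branch consists of $n$ and, for each $j\in\partial n\setminus\{k\}$, the part of $\Gamma_j(\tau-1)$ below $j$. Let $m_j$ be the conditional mean of $b_j$ given that part.

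The rest of $\Gamma_j(\tau-1)$ lies on the other side of the edge $(n,j)$. If all symbols on that side are revealed, it reduces at most to the observation $S_{nj}b_j+w_n$. This observation is within $o(1)$ of pure noise in total variation. Hence, uniformly,

$$\mathbb E[1-m_j^2]=x_j(\tau-1)+o(1).\tag{14}$$

### B. Fisher Information of a Branch

Let $U$ be a sum of independent centered variables, each bounded by $o(1)$, with total variance $v\le B$. We claim that the Fisher information of $U+w_n$ is $1/(\sigma^2+v)+o(1)$, uniformly.

It suffices to consider subsequences along which $v$ converges. Then $U$ converges in law to a Gaussian variable. Let $\phi$ be the noise density. The density $\pi(y)=\mathbb E\phi(y-U)$ and its derivative converge pointwise. By the Cauchy–Schwarz inequality,

$$\pi'(y)^2/\pi(y)\le\sigma^{-4}\,\mathbb E[(y-U)^2\phi(y-U)].$$

The right-hand side converges pointwise, and both it and its limit have integral $\sigma^{-2}$. Generalized dominated convergence proves the claim.

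Given the observations below the users $j$, the interference $\sum_{j\ne k}S_{nj}b_j$ is such a sum plus a known constant. Its conditional variance is $\sum_{j\ne k}a_{nj}(1-m_j^2)$. This random variable has variance at most $B\max a_{nj}=o(1)$. By (14), the expected Fisher information of the branch is therefore $\zeta_n(\tau)+o(1)$.

### C. Likelihood Ratios

Let $\mathbb E_0$ refer to the law in which $b_k$ is replaced by $0$. Under this law the branches are independent. Let $\mathcal F_n$ be generated by the observations of branch $n$. Their likelihood ratio for $b_k=\pm1$ is

$$X_n^\pm=\mathbb E_0\Big[\exp\Big(\pm\frac{S_{nk}w_n}{\sigma^2}-\frac{a_{nk}}{2\sigma^2}\Big)\,\Big|\,\mathcal F_n\Big]=1\pm S_{nk}\eta_n+r_n^\pm,$$

where $\eta_n=\sigma^{-2}\mathbb E_0[w_n\mid\mathcal F_n]$. The variables $\eta_n$ and $r_n^\pm$ are centered. By Jensen's inequality, their fourth moments are $O(1)$ and $O(a_{nk}^4)$. Since $\eta_n$ is the score of the branch, $\mathbb E_0\eta_n^2=\zeta_n(\tau)+o(1)$.

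Take any sequence of regular users and rounds, and pass to a subsequence with $s_k(t)\to s$. Lyapunov's central limit theorem gives $\sum_nS_{nk}\eta_n\Rightarrow\sqrt s\,g$. The moment bounds also give, in probability,

$$\sum_nr_n^\pm\to0,\qquad\sum_n(X_n^\pm-1)^2\to s,\qquad\max_n|X_n^\pm-1|\to0.$$

Expanding logarithms shows that the products $X^\pm=\prod_nX_n^\pm$ converge jointly in law to $e^{\pm\sqrt sg-s/2}$. They are uniformly integrable, because $\mathbb E_0(X^\pm)^2\le e^{B/\sigma^2}$.

The MMSE equals $\mathbb E_0[2X^+X^-/(X^++X^-)]$, and the smallest BER equals $\frac12\mathbb E_0\min(X^+,X^-)$. These converge to $\xi(s)$ and $Q(\sqrt s)$. This proves (a). No induction on $t$ was used, so $T$ may be unbounded.

### D. The GA Receiver

We use induction on $t$, for users whose ball of radius $2t$ has no cycle. The claim is that $b_k\sum_nq_{n\to k}$ is asymptotically $\mathcal N(s_k(t),s_k(t))$, uniformly, and remains so if one term is omitted.

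A message sent in round $\tau$ equals

$$a_{nk}\zeta_n(\tau)b_k+S_{nk}\zeta_n(\tau)\Big(w_n+\sum_{j\ne k}S_{nj}(b_j-m_{j\to n})\Big).$$

On the tree, the errors $b_j-m_{j\to n}$ are independent of one another and of $b_k$. They are symmetric and bounded. By the induction hypothesis, their variances are $\xi(s_j(\tau-1))+o(1)$.

The second term therefore has variance $a_{nk}(\zeta_n(\tau)+o(1))$ and fourth moment $O(a_{nk}^2)$. These terms are independent for different $n$. Lyapunov's theorem completes the induction and proves (b). ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1(a)

### A. Proof of Lemma 2

Draw an edge $(n,k)$ with probability proportional to $a_{nk}$. Let $J$ be its active endpoint and $I$ its passive endpoint. Since the family is balanced, both marginals are within $o(1)$ of uniform in total variation.

Put $\hat s_k(t)=s_k(t)/P_k\in[0,\sigma^{-2}]$. Then $|\hat s_k(t)-s_k(t)|\le|P_k-1|/\sigma^2$, and so

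$$|x_k(t)-\xi(\hat s_k(t))|\le\hat\nu_k:=\nu_k+|P_k-1|/\sigma^2.$$

It follows that, for all $t$,

$$\Big|\sum_ka_{nk}x_k(t)-\beta\,\mathbb E[\xi(\hat s_k(t))\mid n]\Big|\le\omega_n:=|e_n-\beta|+\beta\,\mathbb E[\hat\nu_k\mid n],\qquad\mathbb E\omega_n\to0.\tag{15}$$

In the chip-wise case, let $z_n(t)$ be the value of $\zeta_n$ at the last update of chip $n$, or zero before its first update. Then $h_k(t)=\hat s_k(t)$. At an update, $\lambda(z_n(t))=-\sum_ka_{nk}x_k(t-1)$. By (15), condition (9) holds with $\alpha_n=\omega_n$.

In the user-wise case, let $z_k(t)=1-\xi(\hat s_k(t))$. At an update, $\lambda(z_k(t))=\mathbb E[\zeta_n(t)\mid k]$. By (15), $\zeta_n(t)\le\psi_\beta(h_n(t-1))+\sigma^{-4}\omega_n$. So (9) holds with $\alpha_k=\sigma^{-4}\mathbb E[\omega_n\mid k]$.

In both cases Lemma 3 applies with $\mathbb E\alpha_J\to0$.

Ladders of a given length form a compact set, and a uniformly chosen active node has mean ladder length at most $p+o(1)$. Hence, along a subsequence, $Z_J$ converges in law to a ladder $Z$ with $\mathbb E|Z|\le p$. We may assume that $\hat s_k(T)$ converges in law as well, and we call its limit $\mathsf s$. The functions $D(\cdot,u)$ and $A_\beta(\cdot,u)$ are bounded and continuous, so the inequalities of Lemma 3 pass to the limit.

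The assertions about $Z^+$ follow from $\mathbb Eh_I(T)=\mathbb EZ_J^+$ in the chip-wise case, and from the definition of $z_k(T)$ in the user-wise case. ∎

### B. Proof of Theorem 1(a)

*Step 1: A finite set of ladders.* Fix $\beta'<\beta$ and $\gamma>0$. Replace very long ladders by one-step ladders with the same top. Round all levels up to a fine grid containing $z(s)$, and make the probabilities rational.

This gives a finitely supported $Z$ with $\mathbb E|Z|\le p+\gamma$. Its mean top $z^*$ satisfies $|z^*-z(s)|\le\gamma$ and $z^*<\bar z$, and

$$\mathbb ED(Z,u)\le A_\beta(z^*,u)+\gamma\qquad\text{for }u\in\psi_{\beta'}([0,\bar z]).\tag{16}$$

In the user-wise case every top is still $z(s)$. Define the staircase

$$\Phi(u)=\mathbb E\sum_j(z_j-z_{j-1})\,\mathbf 1\{\lambda(z_j)\le u\}.$$

It satisfies $\int_u^\infty(z^*-\Phi)=\mathbb ED(Z,u)$.

*Step 2: The schedule.* Take the ring of Example 1. Split the active nodes of each position into groups, one for each value of $Z$, in proportion to the probabilities. We work with the closed DE equations in the limit $r\to\infty$.

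The *seeds* are the chip positions $0,\dots,2W-1$ in the chip-wise case. In the user-wise case they are the user positions $0,\dots,W-1$, which transmit only during the initialization phase. Update the seeds in round 1. Their state becomes $z(1/(\sigma^2+\beta_{\rm init}))$. Choose $\beta_{\rm init}<\beta'$ small enough that this is at least $z^*$.

Give each group a *guaranteed level*, initially $z^*$ for the seeds and $0$ elsewhere. Let $z_l$ be the mean guaranteed level at position $l$, and compute $u_l$ from (10) with $\psi=\psi_{\beta'}$. The formula is the same for both kinds of schedule, because the window is symmetric under reflection.

Now repeat the following operation for as long as possible. Find a group at a non-seed position $l$ whose next ladder level $z_j$ satisfies $\lambda(z_j)\le u_l$. Update that group in the next round, and raise its guaranteed level to $z_j$.

The procedure stops after finitely many rounds and does not use $\boldsymbol y$. A group is updated at most as many times as its ladder has levels. By induction and monotonicity, every DE state is at least its guaranteed level. In the user-wise case this also uses $\psi_{\beta_{\rm init}}\ge\psi_{\beta'}$.

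*Step 3: The final profile.* At termination, $z_l\ge\Phi(u_l)$ at every position. The value $u_l$ involves only positions within distance $W$ of $l$. We may therefore cut the ring at the seeds and extend the profile by $z^*$ on both sides.

Lemma 4 and (16) give $z_l\ge z_\flat$ for all $l$, where

$$A_{\beta'}(z^*,u_\flat)-A_\beta(z^*,u_\flat)\le\gamma+c_\psi/M,\qquad u_\flat=\psi_{\beta'}(z_\flat).$$

The left-hand side equals

$$\int_{z_\flat}^{z^*}\min\big\{\psi_{\beta'}(h)-\psi_{\beta'}(z_\flat),\ \psi_{\beta'}(h)-\psi_\beta(h)\big\}\,dh.$$

For fixed $\beta'$, both $\partial_h\psi_{\beta'}$ and $\psi_{\beta'}-\psi_\beta$ are bounded below by positive constants. Hence $z_\flat\to z(s)$ as $W\to\infty$ and $\gamma\to0$.

In the chip-wise case, every user has SIR at least $z_\flat$. In the user-wise case, no guaranteed level exceeds $z(s)$, and their mean tends to $z(s)$. In both cases, all but a vanishing fraction of the users have SIR at least $s-o(1)$. Proposition 1(b) converts this into the required BER.

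Finally, take the limits $K_0\to\infty$, $r\to\infty$, $L\to\infty$, $W\to\infty$, $\gamma\to0$, and $\beta'\uparrow\beta$, in this order. The initialization phase becomes a vanishing fraction of the system when $L\to\infty$. A diagonal sequence is therefore a balanced family with load $\beta$, cost at most $p$, and BER at most $Q(\sqrt s)$. ∎

## Appendix C: Proof of Theorem 4

Write $\Lambda_i=\ln^{(i)}\Lambda$. The claimed value is $\beta_*=\Lambda/(2\Lambda_{p-1})$.

### A. Achievability

For levels $z_j=1-\xi(s_j)$ with $s_0=0$, condition (6) becomes

$$\sum_{j>i}s_j\,[\xi(s_{j-1})-\xi(s_j)]\le\frac1\beta\ln\frac{\sigma^2+\beta\xi(s_i)}{\sigma^2+\beta\xi(s_p)}\qquad(0\le i<p).\tag{17}$$

Take $s_p=3\Lambda$ and $s_{j-1}=2\ln s_j$ for $2\le j\le p$. For small $\sigma$ these levels are increasing, and $s_1=(2+o(1))\Lambda_{p-1}$. Set

$$\beta=\frac{\Lambda-2\ln\Lambda-\ln2}{s_1+p-1}=(1+o(1))\beta_*.$$

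By (1), $s_j\xi(s_{j-1})\le1$ for $j\ge2$. So the left-hand side of (17) is at most $s_1+p-1$.

Again by (1), for small $\sigma$ we have $\beta\xi(s_p)\le\sigma^2$, and $\beta\xi(s_i)\ge\Lambda^{-2}$ for $i<p$. So the right-hand side is at least $s_1+p-1$.

Lemma 1 and Theorem 1(a) show that $\beta$ is achievable with BER at most $Q(\sqrt{3\Lambda})\le\sigma$.

### B. Converse

Fix $\gamma>0$. Suppose that, along a sequence $\sigma\to0$, there are admissible user-wise families with load $\beta\ge(1+\gamma)\beta_*$, cost at most $p$, and BER at most $\varepsilon$. Below, the limit along each family is taken before $\sigma\to0$.

*Step 1: A budget.* For a user whose updates have SIRs $s_1\le\dots\le s_m$, put

$$c_k=\sum_{j=1}^ms_j\,[\xi(s_{j-1})-\xi(s_j)].$$

Summation by parts shows that $c_k$ differs from $\sum_ts_k(t)[x_k(t-1)-x_k(t)]$ by at most $2\nu_kB/\sigma^2$.

For a set $\mathcal A$ of users, let $v_n(t)=\sigma^2+\sum_{k\in\mathcal A}a_{nk}x_k(t)$. Then $\zeta_n(t)\le1/v_n(t-1)$. The value $x_k$ changes only when $k$ is updated, and in such a round $s_k(t)=\sum_na_{nk}\zeta_n(t)$. Therefore

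$$\sum_{k\in\mathcal A}c_k\le\sum_{n,t}\frac{v_n(t-1)-v_n(t)}{v_n(t-1)}+o(K)\le\sum_n\ln\frac{v_n(0)}{v_n(T)}+o(K).\tag{18}$$

Take $\mathcal A$ to be the set of all users, and apply Jensen's inequality. Since $\beta^{-1}\ln(1+\beta/\sigma^2)$ decreases in $\beta$, we obtain

$$\frac1K\sum_kc_k\le\frac{2+o(1)}{1+\gamma}\,\Lambda_{p-1}.\tag{19}$$

*Step 2: Almost all users end with a large SIR.* Put $s_*=\Lambda/(\ln\Lambda)^2$, and apply (18) to $\mathcal A=\{k:x_k(T)\ge\xi(s_*)/2\}$. By (1), each logarithm in (18) is at most $\ln(2/\xi(s_*))\le s_*$.

All but $o(K)$ users with $1\le s_k(T)\le s_*$ belong to $\mathcal A$. Each of them has $c_k\ge\int_0^1s|\xi'(s)|\,ds>0$. Their fraction is therefore $O(s_*/\beta)=o(1)$.

The fraction of users with $s_k(T)<1$ is at most $\varepsilon/Q(1)=o(1)$. Hence all but a vanishing fraction of the users have $s_k(T)>s_*$.

*Step 3: The price of reaching $s_*$.* Suppose that a user has $m\le p$ updates and $c_k\le\bar c$, where $\bar c\ge1$. Since $s\xi(s)\le1$, we have $s_1\le\bar c+1$.

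For $j\ge2$, either $s_j\le s_{j-1}+2$, or (1) gives $\xi(s_j)\le\xi(s_{j-1})/e$. In the second case $s_j\le2\bar c/\xi(s_{j-1})$. The same bound holds in the first case, because $1/\xi(s)\ge1+s/2$.

Thus $s_j\le U_j$, where $U_1=\bar c+1$ and $U_j=2\bar c/\xi(U_{j-1})$. As $\bar c\to\infty$, (1) gives $\ln U_j=(\frac12+o(1))U_{j-1}$. Hence $\ln^{(m-1)}U_m=(\frac12+o(1))\bar c$ for $m\ge2$. It follows that a user with $s_m>s_*$ has

$$c_k\ge s_*-1\quad(m=1),\qquad c_k\ge(2-o(1))\Lambda_{m-1}\quad(2\le m\le p).\tag{20}$$

*Step 4: Conclusion.* For $m<p$, the bounds in (20) are of larger order than $\Lambda_{p-1}$. By (19) and Step 2, the fraction of users with fewer than $p$ updates tends to zero. The mean number of updates is at most $p$, so the fraction with more than $p$ updates also tends to zero.

Almost every user therefore has exactly $p$ updates and $c_k\ge(2-o(1))\Lambda_{p-1}$. This contradicts (19). ∎
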